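# Learning by Counting Is Learning Subsequence Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which regular constraints can be learned efficiently from positive data by recording or by counting features of strings, when the features may be chosen arbitrarily. Recording succeeds exactly for constraints that forbid finitely many generalized subsequences. Counting succeeds exactly for constraints given by a linear equation in generalized subsequence counts. The same condition characterizes hyperplane learning with polynomial margin and the existence of an estimable log-linear model. It is decidable, by a characteristic-zero analogue of the Ribes–Zalesskii product theorem. Within a family containing the Locally and Piecewise Testable languages, every other constraint costs any learner exponentially many examples.

## 1 Introduction

Many models of language learning choose some features of strings in advance and then keep track of them in the data. The string extension learners of Heinz (2010) record which features have occurred. An *n*-gram model counts them. A hyperplane learner (Clark et al., 2006) finds the linear equations they satisfy. In practice the features are nearly always factors, subsequences, or the mixtures of the two that Heinz calls generalized subsequences. This paper shows that, for regular constraints, no other choice of features would make more of them efficiently learnable by these methods.

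The setting is as follows. A language $K$ describes a type of constraint, such as "exactly one syllable is stressed". An instance of it arises by spelling each symbol of an alphabet $\Sigma$ as a nonempty string over the alphabet of $K$. A target language is a conjunction of unknown instances. Efficient means polynomial in $|\Sigma|$, word length and accuracy. There are three main results.

1. Polynomially many recorded features suffice iff $K$ forbids finitely many generalized subsequences. Otherwise exponentially many are needed (Theorem 3).
2. For regular $K$, polynomially many counted features suffice iff $K$ is the zero set of a linear combination of generalized subsequence counts. This is decidable. It is equivalent to hyperplane learnability, and to the existence of a log-linear version of $K$ that can be estimated from polynomially many examples (Theorem 4).
3. In a family that contains all Boolean combinations of generalized subsequence languages and is closed under union and concatenation, every remaining constraint requires exponentially many examples. This holds for every learner, even one given negative evidence (Theorem 5).

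Heinz (2010, §7) asks how string extension learning relates to hyperplane learning. He also conjectures that his classes can be recast as estimable classes of distributions, and suggests that stress patterns are out of reach of his learners. The results above answer the question, give an exact criterion for a quantitative log-linear form of the conjecture, and prove a precise form of the suggestion.

Earlier work on these learners gives sufficient conditions. Heinz et al. (2012) generalize string extension learning to lattices, and Hayashi and Kamigaito (2025) show that the standard subregular classes are linearly separable. The closest general converse is due to Daniely and Feldman (2019). They show that a class closed under complement must have polynomial margin if it is learnable from non-adaptive statistical queries on labelled data. The classes here need not be closed under complement, and the evidence is positive only.

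The main tool may be of independent interest. The equations in subsequence counts that hold on a regular language define a computable regular language, and one equation suffices (Theorem 2). Closures of regular sets were previously computed with respect to finite groups, finite $p$-groups and finite nilpotent groups (Ribes and Zalesskii, 1993, 1994; Margolis et al., 2001; Almeida et al., 2017). Exact counts take infinitely many values, so those arguments do not apply directly.

§2 fixes notation, and §3 defines the language classes. §4 develops the theory of subsequence equations. §5 turns the absence of an equation into a pair of distributions that are hard to tell apart. §6 proves the learning results, §7 gives examples, and §8 concludes.

## 2 Preliminaries

Alphabets are finite and nonempty, $\lambda$ is the empty word, and $[m]=\{1,\dots,m\}$. Square brackets around a statement denote its truth value. A *spelling* is a morphism $h:\Sigma^*\to\Gamma^*$ that sends no letter to $\lambda$. Throughout, $n=|\Sigma|$.

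Given $K\subseteq\Gamma^*$, write $u\equiv v$ if $xuy\in K\Leftrightarrow xvy\in K$ for all $x,y$. This congruence has finitely many classes iff $K$ is regular.

A *string extension function* $f$ maps each word of $\Sigma^*$ to a finite set of features. A finite set $G$ of features defines $L_f(G)=\{w:f(w)\subseteq G\}$, and $\mathcal L_f$ is the class of these languages. It is learned by taking the union of $f(w)$ over the observed words (Heinz, 2010).

A *graph* is finite, and its edges are triples (tail, letter, head). A *path* follows edges forwards. A *walk* may also cross an $a$-edge backwards, reading $a^{-1}$. A *component* is a strongly connected component.

A class *shatters* a set of words if it cuts out every subset of that set. A class that shatters $s$ words needs $\Omega(s)$ examples for distribution-free learning, even when examples are labelled (Blumer et al., 1989).

## 3 Constraints and Languages

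**Definition 1** For $K\subseteq\Gamma^*$, the class $\mathcal C_K(\Sigma)$ consists of all finite intersections of languages $h^{-1}(K)$, where $h:\Sigma^*\to\Gamma^*$ is a spelling. The empty intersection $\Sigma^*$ is included.

**Example 1** Let the letters of $\Gamma$ be the subsets of $[k]$, and let $K$ forbid the factors $S_1\cdots S_k$ with $i\in S_i$ for all $i$. Then $\mathcal C_K(\Sigma)$ contains every language defined by forbidden $k$-factors. Forbidden subsequences are obtained in the same way.

Let $\rtimes,\ltimes$ be boundary symbols. A *generalized subsequence* is a tuple $(u_1,\dots,u_j)$ of nonempty strings. An occurrence of it in $w$ is a factorization $\rtimes w\ltimes=x_0u_1x_1\cdots u_jx_j$. The following variant is more convenient.

**Definition 2** The *shape* of a set of positions of $\rtimes w\ltimes$ lists the symbols at those positions in order, and says which consecutive ones are adjacent. Let $\#_\sigma(w)$ be the number of sets of shape $\sigma$.

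1. A *count function of size $k$* is a rational linear combination of the $\#_\sigma$ with at most $k$ positions. The empty shape gives the constants.
2. A language is *planar* if it is the zero set of a count function.
3. A language is *strict* if it is the zero set of a count function with nonnegative coefficients.

By inclusion–exclusion, the count functions are exactly the linear combinations of generalized subsequence counts. A strict language is one defined by finitely many forbidden shapes. This is the same as finitely many forbidden generalized subsequences, since non-adjacency can be expressed by an arbitrary intervening letter. The term *planar* comes from Clark et al. (2006).

**Lemma 1** Let $g$ be a count function of size $k$, and let $h$ be a spelling with $|h(a)|\le m$ for all $a$. Then $g\circ h$ is a count function of size $k$, and each of its coefficients is a sum of at most $2^{km}$ coefficients of $g$.

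**Proof:** Each position of $\rtimes h(w)\ltimes$ lies over one position of $\rtimes w\ltimes$. Group the sets of at most $k$ positions by the set $J$ over which they lie. Then $|J|\le k$, and each group has at most $2^{km}$ members. Their shapes are determined by the shape of $J$, because $h$ erases nothing. □

If $K$ is regular, each $h(a)$ can be replaced by a shortest equivalent nonempty word. We may therefore take $m$ to depend only on $K$.

## 4 Subsequence Equations

This section concerns ordinary subsequences over an alphabet $E$. The proofs take place in the free group $F$ on $E$.

### 4.1 Polynomials

Map $F$ into the noncommutative power series over $\mathbb Q$ by $a\mapsto1+a$. Let $\binom xu$ be the coefficient of $u\in E^*$ in the image of $x$. For $x\in E^*$, this is the number of occurrences of $u$ as a subsequence of $x$.

A *polynomial* of degree at most $d$ is a linear combination of the functions $\binom{\cdot}{u}$ with $|u|\le d$. A polynomial on $F\times F$ is a finite sum of products $f(x)g(y)$ of polynomials. Three standard facts are needed.

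**(P1)** Products of polynomials are polynomials (Chen et al., 1958). It follows that if $g$ is a polynomial, so are $g(xy)$ and $g(x^{-1})$.

**(P2)** Let $I$ be the ideal of the group algebra $\mathbb QF$ spanned by the elements $x-1$. The linear extension of a polynomial of degree at most $d$ vanishes on $I^{d+1}$.

**(P3)** Spell $w\in F$ in any way with letters and their inverses. Define $\int_a g\,(w)$ by adding $g(x)$ for each step from a prefix $x$ to $xa$, and subtracting $g(x)$ for each step from $xa$ to $x$. This is a polynomial in $w$, because $\int_a\binom{\cdot}{u}=\binom{\cdot}{ua}$. By (P1), the same holds when the summand $g(x,w)$ is a polynomial in both $x$ and $w$.

Two subsets of $F$, or of $F\times F$, are *separated* if some polynomial is $0$ on one and $1$ on the other. If every $X_i$ is separated from every $Y_j$, then the finite unions $\bigcup X_i$ and $\bigcup Y_j$ are separated, using products and the operation $g\mapsto1-g$.

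**Lemma 2** Let $X,Y\subseteq F$.

1. A polynomial that vanishes on $X\times Y$ is a sum of one that vanishes on $X\times F$ and one that vanishes on $F\times Y$.
2. If $\{1\}$ and $X^{-1}Y$ are separated, so are $X$ and $Y$.

**Proof:** (1) By a change of basis, write the polynomial as $\sum f_i(x)g_i(y)$, where some $f_i$ vanish on $X$ and the others are linearly independent on $X$. The $g_i$ paired with the latter vanish on $Y$.

(2) Let $Q$ vanish on $X^{-1}Y$, with $Q(1)=1$. Decompose $Q(x^{-1}y)=\alpha(x,y)+\beta(x,y)$ as in (1). Then $\alpha(x,x)+\beta(x,x)=1$, so $\alpha(x,x)$ is $0$ on $X$ and $1$ on $Y$. □

### 4.2 Tracks

For a graph $B$, let $B(p,q)\subseteq F$ be the set of labels of walks from $p$ to $q$.

**Definition 3** A graph $B$ is a *track* if there are polynomials $\pi_{ps}$ such that $\pi_{ps}(x)=[s=q]$ whenever $x\in B(p,q)$. A *track product* is a set $B_1(p_1,q_1)\cdots B_k(p_k,q_k)$ in which every $B_i$ is a track.

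A graph whose edges have distinct labels is a track. Take $\pi_{ps}$ to be $[p=s]$, plus the counts of the letters entering $s$, minus the counts of those leaving $s$. In particular, each singleton $\{a\}$ with $a\in E$ is a track product.

In a track, the start and label of a walk determine its end. Subwalks labelled $aa^{-1}$ or $a^{-1}a$ can therefore be cut out, and $B(p,q)\cap E^*$ is the set of labels of paths from $p$ to $q$.

The next lemma is the rational counterpart of the pro-$p$ closure algorithm of Ribes and Zalesskii (1994) and Margolis et al. (2001).

**Lemma 3** Every strongly connected graph $A$ has a computable quotient $B$ that is a track and has the following property. For all $p,q,d$, each element of $B(\bar p,\bar q)$ is congruent modulo $I^{d+1}$ to a linear combination of labels of paths from $p$ to $q$ in $A$.

**Proof:** Start with the one-vertex quotient $B_0$, which is a track. Suppose the quotient $B_i$ is a track. Assign to each walk in $A$ the vector of net numbers of crossings of the edges of $B_i$. Let $Z$ be the rational span of the vectors of closed walks in $A$. Fix a base vertex, and let $\kappa(q)$ be the vector, modulo $Z$, of any walk from the base to $q$. Form $B_{i+1}$ by identifying the vertices of $A$ that have the same image in $B_i$ and the same value of $\kappa$.

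Consider a walk in $B_{i+1}$ whose image in $B_i$ starts at $p$. That image crosses an edge $(s,a,t)$ a net number of times given by $\int_a\pi_{ps}$. These numbers determine the change in $\kappa$ linearly. So the end of the walk is determined by finitely many polynomials in its label. Interpolating over the finitely many values of $\kappa$ shows that $B_{i+1}$ is a track.

The partitions get finer, so eventually $B_{i+1}=B_i=:B$. Then $\kappa$ is defined on the vertices of $B$, so the vector of every closed walk in $B$ lies in $Z$.

Let $G$ be the fundamental group of $B$ at $\bar p$, and let $I_G$ be the augmentation ideal of $\mathbb QG$. Let $M\subseteq G$ be the monoid of images of closed paths of $A$ at $p$. Since $A$ is strongly connected, these paths span its cycle space. Their vectors therefore span $Z$, which is the whole cycle space of $B$. That space is $G^{\mathrm{ab}}\otimes\mathbb Q\cong I_G/I_G^2$.

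Hence the elements $x-1$ with $x\in M$ span $I_G/I_G^2$, and their $j$-fold products span $I_G^j/I_G^{j+1}$. It follows that $\mathbb QG=\mathbb QM+I_G^{d+1}$. Now take labels, and multiply on the right by the label of one path from $p$ to $q$. □

### 4.3 The product theorem

The induction below follows the pattern of the proof that Auinger and Steinberg (2005) give for the Ribes–Zalesskii theorem. They count the edges by which a walk leaves a set in a finite Cayley graph. Here a polynomial in two variables takes the place of that set.

**Theorem 1** Disjoint track products are separated.

**Proof:** If $X$ and $Y$ are track products, so is $X^{-1}Y$. By Lemma 2, it suffices to separate $\{1\}$ from $R=R_1\cdots R_k$, where $R_i=B_i(p_i,q_i)$ and $1\notin R$. We use induction on $k$. If $k=1$, then $p_1\ne q_1$, and $\pi_{p_1p_1}$ works. Let $k\ge2$.

*Step 1: a polynomial in two variables.* For vertices $s$ of $B_1$ and $t$ of $B_k$, put
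$$A_{st}=B_1(p_1,s)\times B_k(q_k,t).$$
Call $(s,t)$ *linked* if these two factors intersect. For $1<j<k$ and a vertex $u$ of $B_j$, put
$$X_{ju}=R_1\cdots R_{j-1}B_j(p_j,u),\qquad Y_{ju}=B_j(u,q_j)R_{j+1}\cdots R_k,$$
and $M_{ju}=X_{ju}\times Y_{ju}^{-1}$.

We claim that a linked $A_{st}$ is separated from $M_{ju}$. Take $y\in B_1(p_1,s)\cap B_k(q_k,t)$, and set
$$U=B_1(s,q_1)R_2\cdots R_{j-1}B_j(p_j,u),\qquad V=B_j(u,q_j)R_{j+1}\cdots R_{k-1}B_k(p_k,t).$$
Since $yUVy^{-1}\subseteq R$, one of $U,V$ omits $1$. Both have fewer than $k$ factors. Moreover,
$$B_1(p_1,s)^{-1}X_{ju}\subseteq U,\qquad Y_{ju}B_k(q_k,t)\subseteq V.$$
By induction and Lemma 2, $A_{st}$ and $M_{ju}$ are separated in one of their coordinates. This proves the claim.

Distinct sets $A_{st}$ are separated by Definition 3. So there is a polynomial $\Psi$ on $F\times F$ that is $1$ on every linked $A_{st}$, and $0$ on every unlinked $A_{st}$ and every $M_{ju}$.

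*Step 2: splitting its differences.* For $a\in E$, let $\Psi^a(x,x')=\Psi(xa,x'a)$. Let $S_a$ be the union of the $B_1(p_1,s)$ over the tails $s$ of $a$-edges of $B_1$. Let $S'_a$ be the corresponding union of the $B_k(q_k,t)$.

If $s\to s'$ and $t\to t'$ are $a$-edges, then $(s,t)$ is linked iff $(s',t')$ is. Thus $\Psi^a-\Psi$ vanishes on $S_a\times S'_a$. By Lemma 2,
$$\Psi^a-\Psi=\alpha_a+\beta_a,$$
where $\alpha_a$ vanishes on $S_a\times F$ and $\beta_a$ vanishes on $F\times S'_a$. Put $\theta_a=\beta_a\cdot(\Psi^a+\Psi)$, and define
$$Q(w)=\Psi(1,w^{-1})^2+\sum_{a\in E}\int_a\theta_a(x,w^{-1}x)\,(w).$$
This is a polynomial by (P3). Also $Q(1)=\Psi(1,1)^2=1$, because $(p_1,q_k)$ is linked.

*Step 3: $Q$ vanishes on $R$.* Spell $w\in R$ by successive walks in $B_1,\dots,B_k$. Consider a step across an $a$-edge. Let $x$ be the prefix at the tail of that edge, and let $x'=w^{-1}x$, which is the inverse of the remaining suffix.

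- In $B_1$ we have $x\in S_a$, so $\theta_a=(\Psi^a)^2-\Psi^2$ at $(x,x')$.
- In $B_j$ with $1<j<k$, both $(x,x')$ and $(xa,x'a)$ lie in sets $M_{ju}$, so $\theta_a=0$.
- In $B_k$ we have $x'\in S'_a$, so $\theta_a=0$.

The sum telescopes, giving $Q(w)=\Psi(x_1,w^{-1}x_1)^2$, where $x_1$ is the label of the first walk. If $k>2$, this point lies in $M_{2p_2}$. If $k=2$, it lies in $A_{q_1p_2}$, which is unlinked because $1\notin R$. In both cases $Q(w)=0$. □

### 4.4 Closures of regular languages

Call a subset of $E^*$ *algebraic* if it is the zero set in $E^*$ of one polynomial. By squaring, that polynomial can be taken to be nonnegative. Finite unions and intersections of algebraic sets are algebraic.

**Lemma 4** If $R$ is a track product, then $R\cap E^*$ is algebraic.

**Proof:** Keep the notation of Theorem 1. The words that label a path from $p_1$ in $B_1$ form the zero set of
$$g_1(w)=\sum_{w=xay}\Big(\sum_{s\text{ has no outgoing }a\text{-edge}}\pi_{p_1s}(x)\Big)^2 .$$
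Indeed, all terms vanish on such a word, and in any other word the first unreadable letter contributes $1$. Symmetrically, the words that label a path into $q_k$ in $B_k$ form the zero set of a nonnegative polynomial $g_2$.

Use induction on $k$. For $k=1$, take $g_1+(1-\pi_{p_1q_1})^2$. For $k\ge2$, let the nonnegative polynomials $g_{ju}$ and $g'_{ju}$ define $X_{ju}\cap E^*$ and $Y_{ju}\cap E^*$. By (P1) and (P3),
$$g(w)=\sum_{w=xy}g_1(x)\,g_2(y)\prod_{j,u}\big(g_{ju}(x)+g'_{ju}(y)\big)$$
is a polynomial.

Let $w\in R\cap E^*$. The Cayley graph of $F$ is a tree, so any spelling of $w$ by walks passes through every prefix $x$ of the word $w$. At that moment the walk is in $B_1$, in $B_k$, or at a vertex $u$ of a middle $B_j$. In each case the term for $x$ vanishes. Hence $g(w)=0$.

Now let $w\in E^*\setminus R$ with $g(w)=0$. No factor $g_{ju}(x)+g'_{ju}(y)$ vanishes, since $X_{ju}Y_{ju}\subseteq R$. So $g_1(x)g_2(y)=0$ at every cut. Taking the longest prefix on which $g_1$ vanishes shows that $w$ lies in a set
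$$D=B_1(p_1,s)\,a\,B_k(t,q_k),\qquad a\in E\cup\{1\}.$$
This is a double coset of the groups $B_1(p_1,p_1)$ and $B_k(q_k,q_k)$. Since $R$ is a union of such double cosets, $D\cap R=\emptyset$.

There are finitely many such sets $D$. For each, Theorem 1 gives a polynomial that is $0$ on $R$ and $1$ on $D$. Adding the squares of these polynomials to $g$ completes the proof. □

For $L\subseteq E^*$, let $\mathrm{cl}(L)$ be the set of words in $E^*$ at which every polynomial that vanishes on $L$ also vanishes.

**Theorem 2** If $L$ is regular, then $\mathrm{cl}(L)$ is algebraic and regular, and an automaton for it can be computed.

**Proof:** Cut the accepting paths of an automaton for $L$ where they change component. This writes $L$ as a finite union of products whose factors are single letters and path languages of components. Replace each path language by the corresponding set $B(\bar p,\bar q)$ from Lemma 3. The result is a finite union $R$ of track products.

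Clearly $L\subseteq R\cap E^*$. By Lemma 3 and (P2), $R\cap E^*\subseteq\mathrm{cl}(L)$. By Lemma 4, $R\cap E^*$ is algebraic, so it equals $\mathrm{cl}(L)$. Finally, the reduced words of a rational subset of $F$ form an effectively regular language (Benois, 1969). □

## 5 Windows and Twins

### 5.1 Windows

Fix a regular $K\subseteq\Gamma^*$, and let $r$ be at least the number of classes of $\equiv$. The *window graph* has the vertices $\Gamma^r$, a source and a sink. For each $v\in\Gamma^r$ there is an edge $\rtimes v$ from the source to $v$, and an edge $v\ltimes$ from $v$ to the sink. Each word $vb=au$ of length $r+1$ is an *inner* edge from $v$ to $u$. Let $E$ be the set of edges, each labelled by itself.

For $|w|\ge r$, let $\hat w\in E^*$ be the sequence of factors of length $r+1$ of $\rtimes w\ltimes$. The words $\hat w$ are exactly the paths from source to sink, which we call *complete*. Put
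$$\hat K=\{\hat w:w\in K,\ |w|\ge r\}.$$
This language is effectively regular.

**Lemma 5** If $\hat K$ is algebraic, then $K$ is planar. If $\hat K$ consists of the complete paths that avoid finitely many nonempty subsequences, then $K$ is strict.

**Proof:** Let $u\ne\lambda$. Group the occurrences of $u$ in $\hat w$ by the set of positions of $\rtimes w\ltimes$ that they cover. The size of a group depends only on the shape of that set. So $\binom{\hat w}{u}$ is given by a count function with nonnegative coefficients, which vanishes on words shorter than $r$. Each short word $w$ can be handled separately, using the shape of the whole of $\rtimes w\ltimes$. □

The next lemma is the idempotent-insertion argument from the delay theorem (Tilson, 1987). Let $T$ be the alphabet $E\sqcup\Gamma^r$. A *padding* of $\hat w$ is a word over $T$ obtained by inserting any number of symbols $v$ at points where the path is at the vertex $v$.

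**Lemma 6** There is a spelling $\rho:T^*\to\Gamma^*$ such that $\rho(y)\equiv w$ for every padding $y$ of every $\hat w$.

**Proof:** Call a word $x$ *stable* if $xe\equiv x$ for some nonempty $e$ with $ee\equiv e$. Each $v\in\Gamma^r$ has two equivalent prefixes $x\equiv xz$ with $z\ne\lambda$. Then $x$ is stable, with $e$ a suitable power of $z$. Write $v=v'v''$, where $v'$ is the shortest stable prefix, and choose a witness $e_v$.

For an inner edge $vb=au$, the word $au'$ is stable. By the minimality of $v'$, we have $au'=v'z$ for some $z$. Define
$$\rho(v)=e_v,\qquad\rho(\rtimes v)=v'e_v,\qquad\rho(vb)=e_vze_u,\qquad\rho(v\ltimes)=e_vv''.$$
Up to repetitions of the $e_v$, the word $\rho(y)$ is $w$ with $e_v$ inserted after the prefix $v'$ of each window $v$. The insertion points never move left as the window moves right. If the insertions are made from right to left, each therefore follows an intact copy of $v'$ and preserves the class. □

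### 5.2 Twins

A *placement* of a word $y_1\cdots y_m$ is a set $\{(t_1,y_1),\dots,(t_m,y_m)\}$ with rational positions $t_1<\dots<t_m$. The next lemma says that tests which look at particular positions yield no more equations than subsequence counts do. It is in the spirit of the representation theory of increasing maps (Güntürkün and Snowden, 2023), but the proof is direct.

**Lemma 7** Let $z\in\mathrm{cl}(L)$, let $Z$ be a placement of $z$, and let $d\in\mathbb N$. There are finitely many placements $Y_i$ of words of $L$, and rationals $c_i$, such that
$$[U\subseteq Z]=\sum_ic_i\,[U\subseteq Y_i]\qquad\text{for all }U\subseteq\mathbb Q\times E\text{ with }|U|\le d.$$

**Proof:** Let $J$ be an increasing $j$-tuple of rationals, with $0\le j\le d$. The *profile* $v_J(Y)$, of *order* $j$, is a vector indexed by the words of length at most $d$ with $j$ letters marked. Each entry counts the occurrences of that word as a subsequence of $Y$ with its marked letters at the positions $J$. Extend $v_J$ linearly to formal combinations of placements.

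It suffices to find $P=Z-\sum c_iY_i$ whose profiles all vanish, since the entries with every letter marked give the required equations.

Let $W_j$ be the span of the order-$j$ profiles of placements of words of $L$. We first show that $v_J(Z)\in W_j$. Let $\xi$ be a linear functional that vanishes on $W_j$. The sum $\sum_J\xi(v_J(Y))^2$ is a weighted count of pairs of marked occurrences that share their marked positions. Grouping the pairs by their union shows that it is a polynomial in the word underlying $Y$. It vanishes on $L$, hence at $z$. So $\xi(v_J(Z))=0$ for all $J$, as required.

Now suppose that all profiles of $P=Z-\sum c_iY_i$ of order below $j$ vanish. We remove those of order $j$. For $j=0$ this is immediate from $v_\emptyset(Z)\in W_0$.

For $j\ge1$, let $s_1<\dots<s_N$ be the positions used in $P$. Put $G(a)=v_{(s_{a_1},\dots,s_{a_j})}(P)\in W_j$ for $1\le a_1<\dots<a_j\le N$, and $G(a)=0$ elsewhere on $\mathbb Z^j$. Summing $G$ over any one coordinate forgets a mark and so gives zero. Let
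$$C(b)=\sum_{a\le b}G(a),$$
with the order taken coordinatewise. Then $C(b)=0$ if some $b_i\le0$. Also $C(b)=0$ if some bound $a_i\le b_i$ is redundant, which happens when $b_i\ge N$ or $b_i\ge b_{i+1}-1$. Thus, whenever $C(b)\neq0$, the $j$ intervals $[s_{b_i},s_{b_i+1}]$ are disjoint and in increasing order. Taking differences gives
$$G(a)=\sum_bC(b)\prod_{i=1}^j\big([a_i=b_i]-[a_i=b_i+1]\big).\tag{1}$$

Each $C(b)\ne0$ is a combination of nonzero profiles $v_J(Y)$ of words of $L$. For each such $Y$, place its word afresh. Put the letter that was at the $i$th position of $J$ at either end of the $i$th interval, and put the other letters at fixed points outside the intervals. Form the sum of the $2^j$ resulting placements, with a factor $-1$ for each right end used.

At a tuple that misses both ends of some interval, the profiles of these placements cancel in pairs. Any other tuple of length at most $j$ picks one end of each interval. There exactly one placement contributes, and it contributes $v_J(Y)$ with the sign in (1). Subtracting a combination of these sums from $P$ therefore removes the profiles of order $j$ and leaves those of lower order at zero. □

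**Lemma 8** Suppose $\mathrm{cl}(\hat K)\ne\hat K$. For every $d$ there are an $\ell$ and distributions $\nu_0,\nu_1$ on $T^\ell$ such that:

1. $\nu_0$ and $\nu_1$ have the same marginal on every set of at most $d$ coordinates;
2. the event $\rho(y)\notin K$ has probability $0$ under $\nu_0$ and probability $\eta>0$ under $\nu_1$.

**Proof:** Take $z\in\mathrm{cl}(\hat K)\setminus\hat K$. The window graph is a track, so the complete paths form an algebraic set by Lemma 4. Hence $z$ is a complete path. Apply Lemma 7, and renumber the finitely many positions used as $2,\dots,\ell-1$.

Encode a placement $Y$ of a complete path by a padding $y\in T^\ell$ as follows. Let $y_1$ and $y_\ell$ be the first and last edges. For $1<i<\ell$, let $y_i$ be the inner edge placed at $i$, if there is one. Otherwise let $y_i$ be the vertex reached after the first edge and the inner edges placed before $i$.

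Each indicator $[y_i=t]$ is a fixed linear combination of the indicators $[(i',e)\in Y]$. This is clear when $t$ is an edge. For a vertex $v$ and $1<i<\ell$,
$$[y_i=v]=[y_1=\rtimes v]+\#\{\text{inner edges into }v\text{ before }i\}-\#\{\text{inner edges out of }v\text{ at or before }i\}.$$
So every function of at most $d$ coordinates of $y$ is a combination of the $[U\subseteq Y]$ with $|U|\le d$.

The combination $Z-\sum c_iY_i$ thus encodes a signed measure on $T^\ell$ that annihilates all such functions, including the constants. By Lemma 6, the only point of its support with $\rho(y)\notin K$ is the encoding of $Z$, which has weight $1$. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. □

## 6 Learning

### 6.1 String extension learners

The proof of the first result combines the loop-deletion description of dot-depth one half (Pin and Weil, 1997) with a reduction from unique disjointness, of the kind Ada (2010) uses in communication complexity. We need the following bound of Kaibel and Weltge (2015). If $\mathcal A$ and $\mathcal B$ are families of subsets of $[m]$, and $|S\cap X|\ne1$ for all $(S,X)\in\mathcal A\times\mathcal B$, then $\mathcal A\times\mathcal B$ contains at most $2^m$ disjoint pairs.

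**Theorem 3** Let $K\subseteq\Gamma^*$ be any language, and let $n>|\Gamma|$.

1. If $K$ is strict, there is a $k$, depending only on $K$, such that $\mathcal C_K(\Sigma)\subseteq\mathcal L_f$, where $f(w)$ is the set of shapes of size at most $k$ in $w$. This uses $O(n^k)$ features.
2. If $K$ is regular but not strict, every $f$ with $\mathcal C_K(\Sigma)\subseteq\mathcal L_f$ uses at least $(3/2)^{n-2}$ features.
3. If $K$ is not regular, there is no such $f$.

**Proof:** Part 1 follows from Lemma 1.

For part 3, $\Sigma^*\in\mathcal L_f$ implies that $f$ uses finitely many features, so $\mathcal L_f$ is finite. Assume $\Gamma\subset\Sigma$, let $h$ fix $\Gamma$, and let $h$ spell one further letter as $u\ne\lambda$. Then $h^{-1}(K)$ determines the quotient $u^{-1}K$. So $K$ has finitely many quotients and is regular.

For part 2, suppose first that deleting a closed subpath from a member of $\hat K$ always gives a member of $\hat K$. If one complete path is a subsequence of another, it arises from it by such deletions. So the complete paths outside $\hat K$ are upward closed among complete paths. They have finitely many minimal elements (Higman, 1952), and $K$ is strict by Lemma 5, contrary to assumption.

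Hence there are $x,y,z$, with $y$ a closed path at a vertex $v$, such that $xyz\in\hat K$ and $xz\notin\hat K$. Let $\Sigma=\{\alpha,\beta\}\cup[n-2]$. For $S\subseteq[n-2]$, let $w_S$ consist of $\alpha$, then the elements of $S$ in order, then $\beta$. For $X\subseteq[n-2]$, let $h_X$ spell $\alpha$ as $\rho(x)$, $\beta$ as $\rho(z)$, the elements of $X$ as $\rho(y)$, and the other letters as $\rho(v)$. By Lemma 6,
$$h_X(w_S)\in K\iff xy^{|S\cap X|}z\in\hat K.\tag{2}$$

Write $h_X^{-1}(K)=L_f(G_X)$. For each feature $a$, consider
$$\{S:a\in f(w_S)\}\times\{X:a\notin G_X\}.$$
By (2), none of these products contains a pair with $|S\cap X|=1$, and together they cover all $3^{n-2}$ disjoint pairs. Each covers at most $2^{n-2}$. □

### 6.2 Counts, hyperplanes and distributions

The following definitions concern words of length at most $\ell$.

**Definition 4** A *counting learner* with error $\varepsilon$ consists of a map $f:\Sigma^{\le\ell}\to[0,1]^A$, a tolerance $\tau>0$, and a decoder that assigns a set $H(v)\subseteq\Sigma^{\le\ell}$ to each $v\in\mathbb R^A$. For every $L$ in the class, every distribution $D$ on $L\cap\Sigma^{\le\ell}$, and every $v$ with $\|v-\mathbb E_Df\|_\infty\le\tau$, we require
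$$H(v)\subseteq L\qquad\text{and}\qquad D(H(v))\ge1-\varepsilon.$$

This is the non-adaptive form of the statistical query model (Kearns, 1998), for positive data. Neither $f$ nor $H$ has to be computable. Averaging $f$ over $O(\tau^{-2}\log(2|A|))$ examples gives a suitable $v$ with high probability, even if a fraction $\tau/2$ of them are corrupted. Some tolerance is necessary, since exact real-valued counts could encode the whole sample. String extension learning is the special case that keeps the features with $v_a>\tau=\varepsilon/(2|A|)$.

**Definition 5** A *hyperplane representation* with dimension $N$ and margin $\gamma$ is a map $\varphi$ from $\Sigma^{\le\ell}$ to the unit ball of $\mathbb R^N$ with the following property. For every $L$ in the class and every $w\in\Sigma^{\le\ell}\setminus L$, some unit vector $u$ is orthogonal to $\varphi(L\cap\Sigma^{\le\ell})$ and has $\langle u,\varphi(w)\rangle\ge\gamma$.

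**Definition 6** A *penalty* for $K$ is any function $c:\Gamma^*\to[0,\infty)$ with zero set $K$. Given a distribution $\mu$ on $\Sigma^{\le\ell}$, it defines the distributions
$$P(w)\propto\mu(w)\exp\Big(-\sum_i\theta_i\,c(h_i(w))\Big),$$
for finitely many spellings $h_i$ and weights $\theta_i\ge0$. The penalty is *estimable* if some estimator, given $\mu$ and $\mathrm{poly}(n,\ell,1/\varepsilon)$ independent examples from $P$, always achieves expected total variation error at most $\varepsilon$.

These are log-linear models in the style of Hayes and Wilson (2008). As the weights grow, $P$ tends to $\mu$ conditioned on $\bigcap_i h_i^{-1}(K)$, provided that language has positive probability. No bound is placed on the running time of the estimator.

**Theorem 4** For a regular language $K$, the following are equivalent.

1. $K$ is planar.
2. The classes $\mathcal C_K(\Sigma)$ have hyperplane representations with $N$ and $1/\gamma$ polynomial in $n$ and $\ell$.
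3. They have counting learners with $|A|$ and $1/\tau$ polynomial in $n$, $\ell$ and $1/\varepsilon$.
4. $K$ has an estimable penalty.
5. $\mathrm{cl}(\hat K)=\hat K$.

These conditions are decidable from an automaton for $K$. When they hold, the learner in (3) can be chosen to run in polynomial time.

**Proof:** Theorem 2 shows that (5) is decidable. Together with Lemma 5, it gives (5)⇒(1).

(1)⇒(2). Let $K$ be the zero set of a count function $g$ of size $k$ with integer coefficients. Let $\varphi(w)$ list the $N=O(n^k)$ counts $\#_\sigma(w)$ of size at most $k$, divided by $(\ell+3)^k$. If $w\notin L$, some $g\circ h$ vanishes on $L$ and is a nonzero integer at $w$. By Lemma 1 and the remark after it, its coefficient vector can be taken to have norm $O(\sqrt N)$. So $1/\gamma=O(\sqrt N(\ell+3)^k)$.

(2)⇒(3). Use the features $(1+\varphi_i\varphi_j)/2$ for $i\le j$. Put $\delta=\varepsilon\gamma^2/(4N)$ and $\tau=\delta/(2N)$. From $v$ we obtain a symmetric matrix within $\delta$, in operator norm, of $M=\mathbb E_D\,\varphi\varphi^{\mathsf T}$. Adding $2\delta$ to its diagonal gives a matrix $C$ with
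$$M+\delta\,\mathrm{Id}\preceq C\preceq M+3\delta\,\mathrm{Id}.$$
Let
$$H(v)=\{w\in\Sigma^{\le\ell}:\varphi(w)^{\mathsf T}C^{-1}\varphi(w)\le N/\varepsilon\}.$$
The quadratic form has mean $\operatorname{tr}(C^{-1}M)\le N$ under $D$. So $D(H(v))\ge1-\varepsilon$ by Markov's inequality. Suppose $w\in H(v)\setminus L$, and take $u$ from Definition 5. Then $u^{\mathsf T}Mu=0$, and Cauchy–Schwarz gives the contradiction
$$\gamma^2\le(u^{\mathsf T}Cu)\,\big(\varphi(w)^{\mathsf T}C^{-1}\varphi(w)\big)\le3\delta N/\varepsilon=\tfrac34\gamma^2.$$
For the map $\varphi$ above, both $C^{-1}$ and membership in $H(v)$ can be computed in polynomial time.

(1)⇒(4). Take $c=g^2$. Every $c\circ h$ is a quadratic form in $\varphi$. On the support of $\mu$, the sets $\{w:P(w)>P'(w)\}$ are therefore given by halfspaces in dimension $N^2$, so they have VC dimension $V\le N^2+1$. The minimum distance estimator then has expected error $O(\sqrt{V/s})$ on $s$ examples (Devroye and Lugosi, 2001).

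It remains to show that (3) and (4) both fail when (5) fails. Fix $d$, and take $\ell,\nu_0,\nu_1,\eta$ from Lemma 8. We hide the difference between $\nu_0$ and $\nu_1$ in a large alphabet, using a form of the pattern matrix construction (Sherstov, 2011).

Identify $T$ with a cyclic group, and let $\Sigma=[\ell]\times[m]\times T$. For each $s:[\ell]\times[m]\to T$, define a spelling by
$$h_s(i,j,b)=\rho\big(b-s(i,j)\big).$$
For $x\in[m]^\ell$ and $b\in T^\ell$, let $w(x,b)$ be the word whose $i$th letter is $(i,x_i,b_i)$. Write $s_x=(s(i,x_i))_{i\le\ell}$. Then $h_s(w(x,b))=\rho(b-s_x)$.

*Failure of (3).* For $e\in\{0,1\}$, let $D_e^s$ be the distribution of $w(x,y+s_x)$, with $x$ uniform and $y$ drawn independently from $\nu_e$. Then $D_0^s$ is supported on $h_s^{-1}(K)$, whereas $D_1^s$ has mass $\eta$ outside it.

Take any counting learner with $\varepsilon=\eta/2$, and fix a feature $a$. The difference between its means under $D_1^s$ and $D_0^s$ is $\Delta(s)=\mathbb E_x\,G_x(s_x)$, where
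$$G_x(t)=\sum_y\big(\nu_1(y)-\nu_0(y)\big)\,f_a\big(w(x,y+t)\big)\in[-1,1].$$
Fix at most $d$ coordinates of $t$ and average over the others. The factor $f_a$ becomes a function of at most $d$ coordinates of $y$, so the average of $G_x$ is zero.

Now let $s$ be uniformly random. If $x$ and $x'$ agree in at most $d$ places, then given the shared coordinates, $G_x(s_x)$ and $G_{x'}(s_{x'})$ are independent with mean zero. Hence
$$\mathbb E_s\,\Delta(s)^2\le\binom{\ell}{d+1}m^{-d-1}.$$

Suppose that $|A|\tau^{-2}\binom{\ell}{d+1}<m^{d+1}$. By Markov's inequality and a union bound, some $s$ has $|\Delta(s)|\le\tau$ for every feature. The vector $v=\mathbb E_{D_0^s}f$ is then admissible both for the target $h_s^{-1}(K)$ under $D_0^s$ and for the target $\Sigma^*$ under $D_1^s$. The first requires $H(v)\subseteq h_s^{-1}(K)$. This gives $D_1^s(H(v))\le1-\eta$, which contradicts the second.

So $|A|\tau^{-2}=\Omega(n^{d+1})$ as $m\to\infty$, with $\ell$ and $\varepsilon$ fixed. Since $d$ is arbitrary, (3) fails.

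*Failure of (4).* Let $c$ be any penalty. The function $c\circ\rho$ has mean zero under $\nu_0$ and positive mean under $\nu_1$. So its Fourier expansion on $T^\ell$ contains a character $\chi$ that depends on more than $d$ coordinates.

Consider the matrix with entries $c(h_s(w(x,b)))$, with rows indexed by $s$ and columns by $(x,b)$. For fixed $x$, summing the columns against $\overline{\chi(b)}$ gives a nonzero multiple of $s\mapsto\chi(-s_x)$. As $x$ varies, this yields at least $m^{d+1}$ distinct characters. So the matrix has an invertible submatrix of order $N=m^{d+1}$. Take $m$ even, and let $X$ be the set of words that index the columns of this submatrix.

Pair off the words of $X$. Consider the $2^{N/2}$ distributions that give masses $3/(2N)$ and $1/(2N)$ to the two words of each pair. By invertibility, each has the form in Definition 6 with $\mu$ uniform on $X$ and real weights. Add one large constant to all the weights and absorb the change into $\mu$. This makes the weights nonnegative, with a common $\mu$.

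Choose one of these distributions uniformly at random. After at most $N/8$ examples, at least $3N/8$ pairs are unseen. The orientation of an unseen pair is still uniform, so it contributes at least $1/N$ to the expected $\ell_1$ error. The expected total variation error is therefore at least $3/16$. Thus $\Omega(n^{d+1})$ examples are needed for every $d$, and (4) fails. □

**Remark 1** For planar regular $K$, the learner of Clark et al. (2006) that keeps the linear span of the observed count vectors identifies $\mathcal C_K(\Sigma)$ in the limit. Indeed, by Lemma 1 each target $L$ is exactly the set of words whose vectors lie in the span of those of $L$. This learner is incremental, set-driven, globally consistent and locally conservative, and it changes its mind $O(n^k)$ times.

### 6.3 Arbitrary learners

**Definition 7** A language is *componentwise local* if it is accepted by a nondeterministic automaton with the following property for some $r$. Within each component, any two paths with the same label of length $r$ end in the same state.

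This family is closed under union and concatenation, since the usual constructions do not change the components.

It also contains every Boolean combination of strict languages. Suppose the generalized subsequences involved have total length at most $k$. After reading $x$, let the automaton store the last $k$ symbols of $\rtimes x$. For each $0\le i\le k$, let it also store the set of generalized subsequences of length at most $k$ that occur in $\rtimes x$ with its last $i$ symbols removed. These data can be updated letter by letter, and they determine acceptance. The sets only grow, so within a component the last $k$ letters determine the state.

In particular, the family contains the Strictly Local, Locally Testable, Strictly Piecewise, Piecewise Testable, definite and finite languages.

We use a theorem of Pin (1996): a regular language $L$ is an intersection of languages recognized by finite groups iff $xy^+z\subseteq L$ always implies $xz\in L$.

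**Theorem 5** If $K$ is componentwise local and not planar, then for $n\ge2$ the class $\mathcal C_K(\Sigma)$ shatters $\binom{n-2}{\lfloor(n-2)/2\rfloor}$ words of length at most $n$.

**Proof:** Choose $r$ large enough for both §5.1 and Definition 7. Take the product of the window graph with the automaton of Definition 7. It accepts $\hat K$, and apart from a source and a sink its states are pairs $(v,q)$ of a window and a state.

If $(v,q)$ lies on a cycle, then going round the cycle repeatedly reaches $q$, within its own component, by a path labelled $v$. So within one component of the product, $v$ determines $q$. Hence the edges of each component have distinct labels, and each component is a track.

Let $R\supseteq\hat K$ be the set of labels of accepting walks that go backwards only within components. This is a finite union of track products, so $R\cap E^*$ is algebraic by Lemma 4. Since $K$ is not planar, Lemma 5 gives $R\cap E^*\ne\hat K$.

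On the other hand, $R$ and $\hat K$ have the same image in every finite quotient $G$ of $F$. To see this, replace each backward crossing of an edge $e$ by the path $p(ep)^{|G|-1}$, where $p$ leads from the head of $e$ to its tail. It follows that $\hat K$ is not an intersection of group languages.

By Pin's theorem, there are $x,y,z$ with $xy^+z\subseteq\hat K$ and $xz\notin\hat K$. Here $y$ is necessarily a nonempty closed path. By (2), $w_S\in h_X^{-1}(K)$ iff $S\cap X\ne\emptyset$. Restrict attention to sets $S$ of size $\lfloor(n-2)/2\rfloor$. Taking $X$ to be the complement of $S$ excludes $w_S$ and no other of these words. Intersections of such languages therefore exclude any chosen subset of them. □

## 7 Subregular examples

**Example 2** Let $1$ stand for a syllable with primary stress and $0$ for any other syllable.

"At most one $1$" is strict.

"Exactly one $1$" is the zero set of $\#_1-1$, so it is planar. It is not strict, since for large $j$ every short generalized subsequence of $0^{2j}$ occurs in $0^j10^j$. So this basic stress pattern needs exponentially many string extension features, although counting learns it in polynomial time.

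"At least one $1$" shatters exponentially many words. Spell the elements of $X$ as $1$ and all other letters as $0$, and argue as at the end of the proof of Theorem 5. Thus obligatory stress is hard to learn on its own, but becomes easy when it comes together with uniqueness.

**Example 3** Let $K\subseteq\{a,b,c\}^*$ require that erasing $c$ leaves a word of $(ab)^*$. The two-state automaton for $K$ is a track, since its state is the number of $a$'s minus the number of $b$'s. So $K$ is planar. It is not strict, as a comparison of $c^jac^jbc^j$ with $c^jac^j$ shows.

**Example 4** Let $K\subseteq\{s,t,b,c\}^*$ forbid the factors in $sc^*t$. This is long-distance harmony with a transparent symbol $c$ and a blocker $b$. For $y\in\{b,c\}^*$, we have $syt\in K$ iff $y$ contains $b$. So exponentially many words are shattered, as in Example 2.

| Constraint | String extension | Counting | Best possible learner |
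|---|---|---|---|
| At most one stress | polynomial | polynomial | polynomial |
| Exactly one stress | exponential | polynomial | polynomial |
| Alternation on a tier | exponential | polynomial | polynomial |
| At least one stress | exponential | exponential | exponential |
| Harmony with blockers | exponential | exponential | exponential |

Table 1: The cost of learning $\mathcal C_K(\Sigma)$ as a function of $|\Sigma|$.

The hypothesis of Theorem 5 cannot be dropped. "An even number of $1$'s" is not planar, because a count function evaluated at $1^j$ is a polynomial in $j$ for large $j$. Yet its class consists of subspaces of $\mathbb F_2^n$ and is learned by Gaussian elimination.

## 8 Conclusion and open questions

For regular constraints over large alphabets, generalized subsequences are a complete set of features. Whatever can be learned efficiently by recording arbitrary features can be learned by recording these. Whatever can be learned efficiently by counting arbitrary features is a linear equation in their counts. Hyperplane learning with polynomial margin therefore has exactly the power of the statistical form of string extension learning, and it is decidable whether it applies. For componentwise local constraints, no learner of any kind has a wider range of efficiency.

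Three questions remain open. First, Theorem 5 does not classify all regular constraints for arbitrary learners, and such a classification would have to account for modular counting. Second, the lower bound for counting assumes that the features are fixed before the data are seen. It is not known whether choosing them adaptively makes any further regular constraint learnable. Third, the estimator in Theorem 4 needs few examples, but no claim is made about its running time.
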